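# Learning to Bargain without Learning the Distribution: Patient Players and a Small Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a sequence of negotiations in which short-lived sellers make all the offers and learn about the distribution of buyers' valuations from earlier outcomes. We assume that players are sufficiently patient, that the lowest valuation is positive but sufficiently small, and that the possible densities are uniformly bounded above, bounded away from zero, and smooth near the lowest valuation. The prior is otherwise arbitrary. We first solve the bargaining game. In every round except the first and the last five, the seller is indifferent between her current offer and her next one. These offers follow an explicit recursion that uses the distribution only at the cutoffs, where past negotiations reveal it. If the shape of the distribution just above the lowest valuation is known, long-run offers are almost surely exactly those of an informed seller, except that her opening offer may be omitted. If it is not known, the two offer sequences agree up to one opening offer and an error that vanishes with the lowest valuation, uniformly over priors. Beliefs may nevertheless remain wrong forever. The conclusion fails for impatient players.

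## 1 Introduction

Ambrus et al. (2025) document a roughly twentyfold increase in the ransoms paid to Somali pirates, and attribute it to pirates learning what ship owners were willing to pay. They model a sequence of negotiations with one-sided offers and ask two questions. Do sellers learn the distribution of valuations? Do their profits reach the level that they would reach if they knew it? They obtain positive answers under conditions which require the possible distributions to be ordered by stochastic dominance, or to be finite in number and cross at most once.

Without such restrictions there is a reason to expect negative answers. A negotiation reveals only between which two cutoffs the buyer's valuation lies. Sellers can therefore learn the distribution function at the cutoffs they keep using, but not its slope. An optimal price ordinarily depends on the slope. This is why a monopolist can charge the wrong price forever while predicting her sales correctly.

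In this paper we show that the two questions have different answers. Suppose that players are patient and that the *gap*, the distance between the seller's value and the lowest buyer valuation, is small. Suppose also that densities are bounded above and away from zero, and smooth near the lowest valuation. Then sellers need not learn the distribution, but under every prior they learn, up to one opening offer and an error that vanishes with the gap, how an informed seller bargains. The prior may be infinite-dimensional, its distributions may cross any number of times, and their densities may be arbitrarily irregular away from the lowest valuation.

The reason lies in the bargaining game. Our first result solves it under these assumptions, and shows that most offers are not determined by first-order conditions. The price that the marginal buyer accepts jumps upward at certain cutoffs, and the seller moves from one jump to the next. We call this a *staircase*. Apart from the first round and the last five, her continuation profit equals the probability of agreement in the current round times the valuation of the marginal buyer. This identity generates the cutoffs one after another, and no density appears in it.

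Our second result is the learning theorem. What sellers fail to learn matters only at the two ends of the staircase. At the top, it can change the number of opening offers by one. At the bottom, it can shift the starting point of the recursion. We show that the effect of this shift vanishes with the gap, and that it is zero if the shape of the distribution near the lowest valuation is known.

The solution also has two implications for estimation. On the staircase, the seller's relative probabilities of agreement can be read from her offers, without a functional form. And the familiar linear equilibrium of the uniform model without a gap is a poor approximation to the unique outcome with a small gap. For patient players the latter gives about $\sqrt2$ times as much profit.

## 2 Related Literature

The learning model is that of Ambrus et al. (2025). We drop their restrictions on how the distributions are related, and we require patience, a small gap and local smoothness, which they do not.

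Fudenberg et al. (1985) and Gul et al. (1986) prove generic uniqueness of the equilibrium outcome with a gap, and characterize it by a functional equation. Stokey (1981) and Sobel & Takahashi (1983) compute smooth equilibria of examples without a gap. The staircase has two precedents. With finitely many types, a seller who splits an atom is indifferent between consecutive offers (Hart, 1989; Deneckere & Liang, 2006). And among the examples of Gul et al. (1986) is a continuum of equilibria with discontinuous acceptance prices, for linear demand without a gap. Our contribution is to show that this pattern is forced, for a nonparametric class of atomless distributions, in the case where the outcome is unique.

That optimizing agents can settle on wrong actions is shown by Rothschild (1974), McLennan (1984) and Easley & Kiefer (1988). Aghion et al. (1991) distinguish learning the truth from learning enough to act optimally. Our Lemma 6 is a version of the standard result that limit beliefs are self-confirming in the sense of Fudenberg & Levine (1993). More recently, Slivkins et al. (2025) characterize when greedy choice succeeds in finite structured bandits. Kaji et al. (2026) show, in a Gaussian regression, that learning almost surely fails when the action responds smoothly to slope revisions that leave the predicted outcome unchanged. They note that rules which target the predicted outcome fall outside this result. In our model, equilibrium itself makes most offers unresponsive to slopes.

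Screening models are taken to data by Kennan & Wilson (1989) and Ambrus et al. (2018), among others. Corollary 1 gives a restriction on such data that involves no parametric assumption.

## 3 A Model of Sequential Negotiations

Negotiations $n=0,1,\dots$ take place one after another, each between a new seller and a new buyer. The seller values the good at zero and makes an offer in every round until one is accepted. Both players discount at rate $\delta\in(0,1)$ per round. Buyers' valuations are private, independent draws from a distribution $F$ on $[a,1]$, where $a>0$ is the gap. Offers and responses are public.

Fix constants $0<\underline d<1<\bar d$, $M>0$ and $c\in(0,1/2)$, and let $\kappa=\bar d/\underline d$. For $a<c$, let $\mathcal D_a$ be the set of distributions on $[a,1]$ with a density $f$ such that:

1. $\underline d\le f\le\bar d$;
2. on $[a,c]$, $f$ is differentiable, $|f'|\le M$, and $f'$ is $M$-Lipschitz.

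This set is convex, and compact in the uniform norm on distribution functions. The true $F$ is drawn from a *prior*, which may be any Borel probability measure on $\mathcal D_a$. Seller $n$ believes that her buyer's valuation has distribution $G_n\in\mathcal D_a$, the posterior mean of $F$. Negotiation $n$ follows any equilibrium of the bargaining game with distribution $G_n$.

We use the following characterization (Fudenberg et al., 1985; Gul et al., 1986, Theorem 1; see also Ausubel et al., 2002). Let $G$ be the seller's belief and $v=G^{-1}$ its quantile function. The *state* $Q$ is the mass of types who have not yet accepted. Because $v(0)>0$ and $v$ is Lipschitz, there is a unique pair $(V,P)$, with $P$ increasing and right-continuous, such that

$$V(Q)=\max_{0\le y\le Q}L_y(Q),\qquad L_y(Q)=(Q-y)P(y)+\delta V(y),$$
$$P(y)=(1-\delta)v(y)+\delta P(T(y)),\tag{1}$$

where $T(Q)$ is the largest maximizer at $Q$. The equilibrium paths are the sequences in which $Q_0=1$, $Q_1$ is any maximizer at $1$, and $Q_{j+1}=T(Q_j)$ for $j\ge1$. Each reaches $0$ in a finite number $J$ of rounds.

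In round $j$, the offer is $p_j=P(Q_j)$, the *cutoff* is $x_j=v(Q_j)$, and the seller's unconditional probability of agreement is $m_j=Q_{j-1}-Q_j$. We write $\Pi(G)=V(1)$. An *informed* offer sequence is an equilibrium sequence for $G=F$. Finally, $\Pi_n$ is seller $n$'s expected profit under the true distribution, given her planned offers.

## 4 The Equilibrium of a Single Negotiation

Substituting the equation for $P$ into $L_y$ gives

$$L_y(Q)=(1-\delta)(Q-y)v(y)+\delta L_{T(y)}(Q).\tag{2}$$

The value of an offer is thus a weighted average of the static revenue at its cutoff and the value of skipping to the next offer. If $y$ is a maximizer at $Q$, it follows that

$$V(Q)\le (Q-y)v(y),\tag{3}$$

with equality exactly when skipping is also optimal. Our first result shows that (3) binds in all but six rounds. Proofs are in the Appendix.

**Proposition 1.** *There are $\delta_0<1$ and $a_0>0$, depending only on $\underline d,\bar d,M,c$, such that the following holds for all $\delta\in(\delta_0,1)$, $a<a_0$ and $G\in\mathcal D_a$. There are numbers $0<z_0<z_1<G(7a)$ and $P_0$ that depend on $G$ only through its restriction to $[a,7a]$. Write $v_i=v(z_i)$ and $h_i=z_{i+1}-z_i$, and continue these sequences by*

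$$h_{i+1}=\frac{h_iv_i}{v_{i+1}-P_i},\qquad P_{i+1}=(1-\delta)v_{i+1}+\delta P_i.\tag{4}$$

*Then the equilibrium paths are as follows. The seller chooses an index $I$ with $z_{I+1}\le1\le z_{I+2}$. She offers $P_I,P_{I-1},\dots,P_0$, with cutoffs $v_I,\dots,v_0$. She then makes five further offers, which depend on $G$ only through its restriction to $[a,7a]$.*

*In every round $j$ with $2\le j\le J-5$, she is indifferent between $p_j$ and $p_{j+1}$, and $V(Q_{j-1})=m_jx_j$.*

To see why the staircase reproduces itself, suppose that all states in an interval lead to the same next offer. By (2), the seller ranks cutoffs in that interval by static revenue alone. When agreement in any single round is unlikely, static revenue rises as the cutoff falls, so she prefers the bottom of the interval. A whole interval of higher states therefore leads to that one cutoff, and the argument repeats. The proof shows that the last five rounds always start this process, and that the steps remain small enough to sustain it.

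## 5 Learning the Informed Offers

Recursion (4) evaluates the distribution only at its own cutoffs. A seller whose forecasts of agreement are correct therefore uses the same recursion as an informed seller.

**Proposition 2.** *The constants $\delta_0$ and $a_0$ can be chosen so that, for all $\delta\in(\delta_0,1)$, $a<a_0$ and every prior on $\mathcal D_a$, almost surely $\Pi_n$ converges to a limit $\Pi_\infty$ and the following statements hold.*

*(a) Suppose that the distribution functions in the support of the prior are proportional to one another on $[a,7a]$. Then every limit point of the sellers' offer sequences is an informed sequence, or is an informed sequence with its first offer deleted. Moreover,*
$$\delta\,\Pi(F)\le\Pi_\infty\le\Pi(F).$$
*If an informed equilibrium has $m_1x_2\ge\Pi(F)$, then no offer is deleted and $\Pi_\infty=\Pi(F)$.*

*(b) For every $\varepsilon>0$ there is $a(\delta,\varepsilon)>0$, independent of the prior, with the following property. If $a<a(\delta,\varepsilon)$, every limit point is within $\varepsilon$ of an informed sequence in each round, once the first offer is deleted from at most one of the two sequences. Moreover,*
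$$1-34\kappa^3(1-\delta)^{3/2}-\varepsilon\ \le\ \frac{\Pi_\infty}{\Pi(F)}\ \le\ 1+\varepsilon .$$

The hypothesis of part (a) holds, for example, if every density is constant on $[a,7a]$, at an unknown level. It restricts the prior only on a set of buyers of mass at most $6a\bar d$. Part (b) needs no such hypothesis.

The opening offer is an exception because its alternative is never tested. Whether one more round should be added at the start depends on $v(z_{I+1})$, a valuation above all the cutoffs in use. In part (a) the only possible lasting error is therefore a pessimistic one: sellers open one step too low. By (3), an informed equilibrium always has $m_1x_1\ge\Pi(F)$. The error can thus occur only if $\Pi(F)/m_1$ falls between the first two informed cutoffs.

Bayesian updating enters the proof only through the fact that limit forecasts are correct. The same comparison applies to any belief in $\mathcal D_a$ whose equilibrium predicts the true frequencies of agreement.

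## 6 Implications for Estimation

**Corollary 1.** *Under the conditions of Proposition 1, for $2\le j\le J-6$,*
$$\frac{m_{j+1}}{m_j}=\frac{p_j-p_{j+1}}{p_{j+1}-\delta p_{j+2}}.$$

The cutoffs satisfy $x_j=(p_j-\delta p_{j+1})/(1-\delta)$. Hence $\delta$ and the offer sequence identify the seller's belief at the cutoffs, conditional on a valuation in $[x_{J-5},x_1]$. Observed durations identify the corresponding true probabilities. Comparing the two tests whether sellers have learned, without specifying a family of distributions.

**Corollary 2.** *Let $U_a$ be uniform on $[a,1]$. Then*
$$\lim_{\delta\to1}\ \limsup_{a\to0}\ \left|\frac{\Pi(U_a)}{\sqrt{1-\delta}}-\frac1{\sqrt2}\right|=0.$$

The linear equilibrium for $a=0$ (Stokey, 1981; Sobel & Takahashi, 1983) has profit $(\sqrt{1-\delta}-(1-\delta))/(2\delta)$, which is asymptotic to $\sqrt{1-\delta}/2$. Using it in place of the equilibrium with a small gap understates a patient seller's profit by a factor close to $\sqrt2$.

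## 7 Alternative Explanations

One might think that Proposition 2 holds because sellers learn the distribution after all, or because a long sequence of offers is sufficient at any discount factor. Neither is the case.

**Proposition 3.** *For each $\delta$ and all small $a$, there is a prior on $\mathcal D_a$ whose densities are constant on $[a,1/2]$ and which has the following properties.*

*(a) For all $n$, $\sup|G_n-F|\ge\beta(\delta)$, where $\beta(\delta)>0$ does not depend on $a$.*

*(b) If $\delta$ and $a$ are small enough, then with probability $1/2$ we have $\Pi_n\le\Pi(F)-\beta$ for all $n$, where $\beta>0$ depends on neither $\delta$ nor $a$.*

Our results leave intermediate discount factors open. We have not computed $\delta_0$ and $a_0$, and both depend on the density bounds. In particular, we do not claim that the parameters estimated by Ambrus et al. (2025) lie in the range covered here.

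## A Appendix: Proofs

### A.1 Preliminaries

By uniqueness, the solution of (1) on $[0,q]$ depends only on $v$ on $[0,q]$. We may therefore extend $v$ to $[0,\infty)$ with slopes in $[1/\bar d,1/\underline d]$ without changing the game. A uniform distribution is extended linearly.

**Lemma 1.** *A maximizer $y>0$ at $Q$ satisfies $(Q-y)(v(y)-a)\ge ay$, and hence $y\le Q-a\underline d$. The maximizer correspondence is increasing and has a closed graph. The function $V$ is convex, with right derivative $V'_+=P\circ T$.*

*Proof.* The first claim follows from (3), $V(Q)\ge aQ$ and $v(y)-a\le y/\underline d$. Near any state, $V$ is therefore the upper envelope of a fixed family of lines, so it is convex. The line $L_y$ has slope $P(y)$, which is strictly increasing in $y$, and $L_y(Q)$ is upper semicontinuous in $(y,Q)$. This gives the second claim. It follows that $T$ and $P\circ T$ are right-continuous. Since $P(T(Q))$ is a subgradient of $V$ at $Q$, it is the right derivative. □

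In particular, if $V$ is affine on $[q,q']$, then $T$ is constant on $[q,q')$.

Given a unit of mass $\mu>0$, define $u,\pi,W$ by
$$v(\mu y)=a[1+u(y)],\quad P(\mu y)=a[1+(1-\delta)\pi(y)],\quad V(\mu Q)=a\mu[Q+(1-\delta)W(Q)].$$
Then (1) becomes
$$W(Q)=\max_{0\le y\le Q}\ell_y(Q),\quad \ell_y(Q)=(Q-y)\pi(y)-y+\delta W(y),\quad \pi=u+\delta W'_+,\tag{5}$$
with $W'_+=\pi\circ T$. System (5) also makes sense for $\delta=1$.

**Lemma 2.** *Let $(u_n,\delta_n,W_n)$ and $(u,\delta,W)$ satisfy (5) on $[0,\bar Q]$, with convex value functions. Suppose that, for a common $\eta>0$, every positive maximizer at $Q$ is at most $Q-\eta$. Suppose that $\delta_n\to\delta\in(0,1]$, and that $u_n\to u$ uniformly with $u$ continuous. Then $W_n\to W$ uniformly. If $Q_n\to Q$ and maximizers $y_n$ at $Q_n$ converge to $y$, then $y$ is a maximizer at $Q$ and $\pi_n(y_n)\to\pi(y)$.*

*Proof.* All value functions vanish on $[0,\eta)$. Suppose that $W_n\to W$ on $[0,s)$. By convexity the convergence is locally uniform there, $\limsup\pi_n(y_n)\le\pi(y)$ whenever $y_n\to y<s$, and $\pi_n(y)\to\pi(y)$ wherever $W$ is differentiable.

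Let $Q_n\to Q\in(0,s+\eta)$, with maximizers $y_n\to y$. Then $y<s$, so $\limsup W_n(Q_n)\le\ell_y(Q)\le W(Q)$. Approximating a maximizer at $Q$ from the right by points of differentiability gives $\liminf W_n(Q_n)\ge W(Q)$. All these inequalities are thus equalities. Since $Q>y$, this forces $\pi_n(y_n)\to\pi(y)$. Induction on $s=\eta,2\eta,\dots$ completes the proof. □

### A.2 Proof of Proposition 1

Let $g$ be the density of $G$ at $a$, and use the unit $\mu=ag$. Call $[z,z']$ a *step* if $V$ is affine on it and $z$ is a maximizer at $z'$. On a step, $L_{T(z)}$ coincides with $V$. So the seller at $z'$ is indifferent about skipping, and (2) gives
$$V(z')=(z'-z)v(z).\tag{6}$$
We show that a first step exists, that a small step produces another, and that the steps stay small.

**Lemma 3.** *For $\delta$ close to $1$ and $a$ close to $0$, the maximal interval $[z_0,z_1]$ containing $5.5\mu$ on which $V$ is affine is a step. At each of its ends, $W'$ jumps by at least $1/2$. Exactly five offers follow the state $z_0$. As $(\delta,a)\to(1,0)$, $(z_0,z_1)/\mu\to(\zeta_3,\zeta_3+1)$, where $\zeta_3\approx4.927$. All of this is uniform over $G\in\mathcal D_a$.*

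*Proof.* We first solve (5) for $\delta=1$ and $u(y)=y$ on $[0,6.9]$. Define:

- $\zeta_1=(3+\sqrt5)/2\approx2.618$ and $\xi=(29\zeta_1+10)/19\approx4.522$;
- $\zeta_2\approx3.901$, the smaller root of $\frac9{20}(Q-\zeta_1)^2=\zeta_1(Q-\zeta_1-1)$;
- $\zeta_3\approx4.927$, the smaller root of $\frac{361}{580}(Q-\xi)^2=\zeta_2(Q-\zeta_2-1)$;
- $\zeta_4=\zeta_3+1$.

The solution is:

| Row | $Q$ | $T(Q)$ | $W(Q)$ |
|---|---|---|---|
| 1 | $[0,1)$ | $0$ | $0$ |
| 2 | $[1,\zeta_1)$ | $(Q-1)/2$ | $(Q-1)^2/4$ |
| 3 | $[\zeta_1,\zeta_2)$ | $(3Q-2)/5$ | $(9Q^2-22Q+9)/20$ |
| 4 | $[\zeta_2,\zeta_3)$ | $\max\{\zeta_1,(19Q-10)/29\}$ | $\ell_{\zeta_1}(Q)+\frac{361}{580}((Q-\xi)^+)^2$ |
| 5 | $[\zeta_3,\zeta_4)$ | $\zeta_2$ | $\ell_{\zeta_2}(Q)$ |
| 6 | $[\zeta_4,6.9]$ | $\zeta_3$ | $\ell_{\zeta_3}(Q)$ |

To verify this, write
$$\ell_y(Q)=W(y)+(Q-y)W'_+(y)+y(Q-y-1).$$
The tabulated $W$ is convex, so no positive $y>Q-1$ attains $W(Q)$. For $y$ inside a row,
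$$\partial_y\ell_y(Q)=(Q-y)(1+W''(y))-1-y .$$
In rows 1, 2 and 3, $W''$ equals $0$, $1/2$ and $9/10$. Maximizing over $y$ in each of these rows gives the entries of the following row. In rows 4 and 5 the derivative is negative for $Q\le6.9$, so the left endpoint is best. The tightest case is $y=\xi$, where $(6.9-\xi)(1+\frac{361}{290})<5.35<1+\xi$.

Lines from later rows are steeper, so the maxima over consecutive rows cross once. They do so at $\zeta_1<\zeta_2<\zeta_3<\zeta_4$. This verifies the table. The maximizer is unique except at these four points, where there are two.

Now take any sequence with $\delta_n\to1$, $a_n\to0$ and $G_n\in\mathcal D_{a_n}$. By condition 2, on bounded intervals $u_n'\to1$, $u_n''\to0$, and the Lipschitz constant of $u_n''$ tends to $0$. By Lemma 1, Lemma 2 applies with $\eta=1/2$. Thus maximizers of the $n$th problem accumulate only at maximizers of the limit problem.

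Near each $\zeta_k$, monotonicity then gives a threshold $\zeta_k^n\to\zeta_k$ at which the maximizers switch from the lower branch to the upper branch. The upper branch is available at $\zeta_k^n$ itself, since the graph is closed. Because $\pi_n-u_n$ is nondecreasing, $W'_{n,+}=\pi_n\circ T_n$ jumps there by at least the distance between the branches, less $o(1)$. This distance is positive for each $k$ and exceeds $1$ for $k=3,4$. The function $\pi_n$ jumps by $\delta_n$ times as much.

Consider a state $Q\ge\zeta_k+1/2$. We use two observations.

(i) No maximizer lies in a small fixed interval to the left of $\zeta_k^n$. Moving from such a point $y$ to $\zeta_k^n$ gains at least $Q-\zeta_k^n$ times the jump of $\pi_n$, and loses only $O(\zeta_k^n-y)$.

(ii) If $\pi_n$ is $\lambda$-Lipschitz on an interval starting at $\zeta_k^n$, then $\partial_y\ell_y(Q)\le(Q-y)\lambda-1-u_n(y)$ almost everywhere on it. If this bound is negative, the only possible maximizer near $\zeta_k$ is $\zeta_k^n$.

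We find $\lambda$ at $\zeta_1$. In the limit problem, $T(\zeta_1)\approx1.171$ and $T(T(\zeta_1))\approx0.085$. On $[0,1/2)$ we have $\pi_n=u_n$. For states near $1.171$, the first-order condition is therefore $Q=y+(1+u_n(y))/u_n'(y)$. Hence $T_n'\to1/2$ there, and the Lipschitz constant of $T_n'$ tends to $0$. It follows that $\pi_n'\to3/2$ near $1.171$, again with a Lipschitz constant tending to $0$.

For states just above $\zeta_1^n$, the first-order condition is $Q=y+(1+u_n(y))/\pi_n'(y)$. The right side is Lipschitz in $y$, with slope tending uniformly to $5/3$. Thus $\pi_n=u_n+\delta_n\pi_n\circ T_n$ is Lipschitz on a fixed-length interval starting at $\zeta_1^n$, with $\lambda\to1+\frac32\cdot\frac35=1.9$.

Since $1.9(4.4-\zeta_1)<1+\zeta_1$, observations (i) and (ii) give $T_n=\zeta_1^n$ on $[\zeta_2^n,4.4]$. On this interval $\pi_n-u_n$ is constant, so $\lambda\to1$ at $\zeta_2$. Since $6.9-\zeta_2<1+\zeta_2$, we get $T_n=\zeta_2^n$ on $[\zeta_3^n,\zeta_4^n)$. The same argument gives $T_n(\zeta_4^n)=\zeta_3^n$.

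So $[\zeta_3^n,\zeta_4^n]$ is a step, with kinks at both ends. The states following $\zeta_3^n$ are $\zeta_2^n$, $\zeta_1^n$, a point near $1.171$, a point near $0.085$, and $0$. The sequence was arbitrary, which gives uniformity. □

Since $\zeta_4<6$ and $G(7a)/\mu\to6$, we may assume that $z_1<G(7a)$. Put $P_0=P(z_0)$ and define the remaining terms by (4).

**Lemma 4.** *Suppose that $[z_i,z_{i+1}]$ is a step and $P(z_i)=P_i$. Let $\lambda_i$ be the Lipschitz constant of $v$ on $[z_i,z_{i+2}]$, and suppose that*
$$(h_i+h_{i+1})\lambda_i<v_i.\tag{7}$$
*Then $T(z_{i+1})=z_i$, the unique maximizer on $(z_{i+1},z_{i+2})$ is $z_i$, and the maximizers at $z_{i+2}$ are $z_i$ and $z_{i+1}$. In particular, $[z_{i+1},z_{i+2}]$ is a step and $P(z_{i+1})=P_{i+1}$.*

*Proof.* Let $Q\in[z_{i+1},z_{i+2}]$. By (7), $(Q-y)v(y)$ is strictly decreasing in $y\in[z_i,Q]$. Since $T$ is constant on $[z_i,z_{i+1})$, (2) shows that $z_i$ is strictly better than every other point of that interval. With Lemma 1, this gives $T(z_{i+1})=z_i$.

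By (6), $L_{z_i}(Q)=h_iv_i+(Q-z_{i+1})P_i$. By (4), therefore,
$$(Q-z_{i+1})v_{i+1}\le L_{z_i}(Q),\tag{8}$$
with equality only at $Q=z_{i+2}$.

Let $Q^*\le z_{i+2}$ be the largest point such that $V=L_{z_i}$ on $[z_{i+1},Q^*]$. For $y\in[z_{i+1},Q^*)$ we have $T(y)=z_i$. For such $y\le Q$, (2) and (8) give $L_y(Q)\le L_{z_i}(Q)$, with equality only if $y=z_{i+1}$ and $Q=z_{i+2}$.

If $z_{i+1}<Q<Q^*+a\underline d$, Lemma 1 places every maximizer in $[z_i,Q^*)$, so $z_i$ is a maximizer. Hence $Q^*=z_{i+2}$, and the claims follow. □

It remains to verify (7). Define
$$r_i=\frac{h_i}{gv_i},\qquad s_i=\frac{P_i}{v_i},\qquad A_i=\frac{s_i}{r_i},\qquad B_i=\frac{1-\delta}{r_is_i}.$$

**Lemma 5.** *For every sufficiently small $\sigma>0$, depending only on $\kappa$, there is $N$ such that the following holds for $\delta$ close to $1$ and $a$ close to $0$, uniformly over $G$. Inequality (7) holds for all $i\ge 0$. For $i\ge N$,*
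$$A_i\ge\frac1{2\kappa},\qquad A_i+B_i\le8\kappa,\qquad s_i\le\max\Big\{8\kappa\sqrt{1-\delta},\ \sigma\Big(\frac{v_N}{v_i}\Big)^{1/(4\kappa^2)}\Big\}\le\sigma.\tag{9}$$
*For these $i$, also $\sqrt{1-\delta}/(4\kappa)\le r_i\le2\kappa s_i$ and $0.9\le h_{i+1}/h_i\le1.1$.*

*Proof.* Choose $N>2/\sigma$. As $(\delta,a)\to(1,0)$, Lemma 3 and (4) give, for each fixed $i$,
$$v_i/a\to1+\zeta_3+i,\qquad h_i/\mu\to1,\qquad P_i/a\to1,\qquad g\lambda_i\to1.$$
Thus (7) holds for $i<N$. Also $A_N\to1$, $B_N\to0$ and $s_N<\sigma$ in the limit, so (9) holds at $N$.

Let $\gamma_i=g(v_{i+1}-v_i)/h_i\in[1/\kappa,\kappa]$. Dropping the index $i$, we can write (4) as
$$\frac{v_{i+1}}{v}=1+\gamma r,\qquad \frac{r_{i+1}}r=\frac1{(1+\gamma r)(1+\gamma r-Ar)},\qquad \frac{s_{i+1}}s=Br+\frac{1-ABr^2}{1+\gamma r}.\tag{10}$$
Suppose that (9) holds at $i$, so that $r\le2\kappa\sigma$. With constants depending only on $\kappa$,
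$$\begin{aligned}\Delta\log A&=r(\gamma+B-A)+O(r^2),\\ \Delta\log B&=r(3\gamma-A-B)+O(r^2),\\ \Delta\log s&=r(B-\gamma)+O(r^2).\end{aligned}\tag{11}$$

For small $\sigma$, $A$ increases whenever $A\le3/(4\kappa)$. The change
$$\Delta(A+B)=r[\gamma(A+3B)-A^2-B^2]+O(r^2)$$
is negative whenever $A+B\ge7\kappa$. Each change is $O(\sigma)$, so the first two inequalities in (9) persist.

If $s\ge4\kappa\sqrt{1-\delta}$, then $B=(1-\delta)A/s^2\le1/(2\kappa)$, and so
$$\Delta\log s\le-\frac r{4\kappa}\le-\frac{\Delta\log v}{4\kappa^2}.$$
Otherwise $s_{i+1}\le2s\le8\kappa\sqrt{1-\delta}$. The third inequality therefore persists too.

The bounds on $r$ follow from $r=s/A$ and $r^2=(1-\delta)/(AB)$. The ratio $h_{i+1}/h_i=1/(1+\gamma r-s)$ is $1+O(\sigma)$. Finally,
$$(h_i+h_{i+1})\lambda_i/v_i\le2.1\kappa r_i,\tag{12}$$
which is less than $1$ for small $\sigma$. □

By Lemmas 3–5, every $[z_i,z_{i+1}]$ is a step, and $z_i\to\infty$ by Lemma 1. Take $a_0$ small enough that $z_{N+2}<1$. By Lemma 4, the maximizers at $1$ are the points $z_I$ with $z_{I+1}\le1\le z_{I+2}$. The path then descends through $z_{I-1},\dots,z_0$ and the five states of Lemma 3. Equation (6) gives the last claim. ■

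### A.3 Proof of Proposition 2

Paths have bounded length by Lemma 1. We pad them with zeros when taking limits.

**Lemma 6.** *For any $\delta$, $a$ and prior, the following holds almost surely. The beliefs $G_n$ converge uniformly to some $G\in\mathcal D_a$. Every limit point of the sellers' paths is an equilibrium path for $G$, the offers converge along with the paths, and $F=G$ at the limit cutoffs. Consequently $\Pi_n\to\Pi(G)$.*

*Proof.* Each $G_n(t)$ is a bounded martingale, and the functions $G_n$ share a Lipschitz constant. This gives the first claim.

Let $(Q_j)$ be a limit of paths along a subsequence. By Lemma 2, $Q_j$ is a maximizer at $Q_{j-1}$ for $G$, and the $j$th offers converge to $P(Q_j)$. Thus $P(Q_j)=(1-\delta)v(Q_j)+\delta P(Q_{j+1})$ for $j\ge1$. Since $P$ is strictly increasing, $Q_{j+1}=T(Q_j)$.

Let $E_n$ condition on the history through the first offer of negotiation $n$. Let $x_{n,j}$ be a cutoff of that negotiation, and let $Y$ indicate that the buyer's valuation is below it. The outcome reveals $Y$. For every rational $t$, therefore,
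$$\operatorname{Cov}_n(F(t),F(x_{n,j}))=E_n\big[(G_{n+1}(t)-G_n(t))Y\big].$$
The right side tends to zero almost surely, because the martingale's squared increments have a finite expected sum.

If $x$ is a limit point of $x_{n,j}$, it follows that $\operatorname{Var}_\infty F(t)\le\bar d|t-x|$ for all rational $t$. Hence $\operatorname{Var}_\infty F(x)=0$. Conditional on the whole history, $F=G$ almost surely on a countable dense subset of the set where this variance vanishes. By continuity they agree on all of it. True and perceived profits thus coincide along every limit path. □

From now on, let $F,G\in\mathcal D_a$ agree at the cutoffs of an equilibrium path for $G$, with opening index $I$. Plain symbols refer to the staircase of $G$, and hats to that of $F$. Since $F(v_i)=z_i$ for $0\le i\le I$, both sequences $(v_i,h_i,P_i)_{i\le I}$ and $(\hat v_i,\hat h_i,\hat P_i)_{i\le I}$ solve recursion (4) *for the distribution $F$*. They can differ only through their initial values.

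**Lemma 7.** *Fix $\delta$ sufficiently close to $1$. As $a\to0$, uniformly over such pairs $F,G$,*
$$\max_{0\le i\le I}\big(|\hat v_i-v_i|+|\hat h_i-h_i|+|\hat P_i-P_i|\big)\to0.$$

*Proof.* Describe the recursion by $\log v$ and $Y=(\log A,\log B)$. Note that $r=\sqrt{(1-\delta)/(AB)}$ is a function of $Y$.

*The uniform recursion.* When $\gamma=1$, (10) is a map $Y\mapsto\Phi(Y)$, together with $\log v\mapsto\log v+\log(1+r(Y))$. By (11),
$$\Phi(Y)=Y+r(Y)Z(Y)+O(r^2),\qquad Z=(1+B-A,\ 3-A-B).$$
On bounded sets of $Y$, the derivative of the remainder is also $O(r^2)$. The field $Z$ vanishes at $Y^*=(\log2,0)$. In the inner product $\langle e,e'\rangle=2e_1e_1'+e_2e_2'$,
$$\langle e,DZ(Y^*)e\rangle=-4e_1^2-e_2^2\le-|e|^2.$$
So there are absolute constants $\rho,c_1>0$ with the following property. For $\delta$ close to $1$, $\Phi$ has Lipschitz constant at most $1-c_1\sqrt{1-\delta}$ on the ball $\mathcal B$ of radius $\rho$ around $Y^*$. Since $|\Phi(Y^*)-Y^*|=O(1-\delta)$, $\Phi$ maps $\mathcal B$ into a smaller concentric ball. It has an attracting fixed point within $O(\sqrt{1-\delta})$ of $Y^*$.

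The staircase of a uniform distribution, measured in units of $a$ and $\mu$, does not depend on $a$. Call it the *reference orbit*. Let $H=A-2\log A+B-\log B$, which is bounded below. Along the reference orbit, (11) gives, for $i\ge N$,
$$\Delta H=-r\big[(A-2)^2+(B-1)^2\big]+O(r^2).$$
Choose $\sigma$ in Lemma 5 small relative to $\rho$. Since $\sqrt{1-\delta}/(4\kappa)\le r\le2\kappa\sigma$, $H$ then falls by a fixed amount whenever $|Y-Y^*|\ge\rho/2$. So the reference orbit satisfies $|Y-Y^*|<\rho/2$ at some finite index $n_\delta\ge N$.

*Initial values.* Let $a\to0$ along any sequence of pairs. From here on, constants may depend on $\delta$. By Lemma 2, the normalized value functions of $F$ and $G$ converge to that of the uniform distribution. Under convergence of convex functions, affine pieces remain affine and kinks of size at least $1/2$ remain kinks. By Lemma 3, the normalized values of $z_0$ and $z_1$ therefore converge to those of the reference orbit. So do the slope of $V$ between them and the normalized value of $P_0$.

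Also $f(a)/g\to1$, because $F$ and $G$ agree at $v_0\in(5a,7a)$ and both densities are Lipschitz near $a$. We may thus define $r$ using $f(a)$ for both orbits. By continuity of finitely many steps of (4), both normalized orbits converge to the reference orbit through index $n_\delta$. At that index both have $Y\in\mathcal B$, and their distance in $(\log v,Y)$ tends to zero.

*Propagation.* Put $\varphi(w)=a+F(w)/f(a)$, so that $\varphi'(w)=1+O(w)$ on $[a,c]$. The recursion for $F$ has $v_{i+1}=\varphi^{-1}(\varphi(v_i)+r_iv_i)$. On $\mathcal B$, $r$ is bounded away from zero. Differentiation then shows that $\gamma-1$ and its derivatives in $\log v$ and $Y$ are $O(v)$ for small $v$. The recursion for $F$ thus differs from the uniform recursion by a map whose size and Lipschitz constant are $O(v)$.

Fix a small $t>0$, independent of $a$. While $v_i,\hat v_i\le t$, both orbits remain in $\mathcal B$. In the norm $|\Delta\log v|+K|\Delta Y|$, with $K$ large, the uniform recursion does not increase distances, because $\Phi$ is a contraction. Each step of the recursion for $F$ therefore multiplies the distance between the orbits by at most $1+C\max\{v_i,\hat v_i\}$. Both $v_i$ and $\hat v_i$ grow geometrically, so the product of these factors is bounded independently of $a$.

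The distance thus still tends to zero when one of the orbits first exceeds $t$. By Lemma 5, only a bounded number of steps remain before index $I$. Each is Lipschitz with a bounded constant, since $F$ and $F^{-1}$ are Lipschitz and $v_{i+1}-P_i\ge(1-\sigma)v_i$. □

*Completion of the proof.* Choose $\delta_0$ and $a_0$ so that Lemmas 3, 5 and 7 apply. By Lemma 6, it suffices to compare $G$ and $F$ as above.

In part (a), $F$ and $G$ are proportional on $[a,7a]$ and agree at $v_0$, so they coincide on that interval. Their initial values and their last five offers are then equal. Hence the two staircases agree through index $I$, and $\hat z_{I+1}=z_{I+1}$.

In part (b), these equalities hold up to $o(1)$ as $a\to0$. This follows from Lemma 7 and the fact that the last five offers are below $7a$. Below, the terms $o(1)$ are zero in part (a).

By (7), $1-v_I<v_I$, so $v_I>1/2$. By Lemma 5, $h_I$ and $\Pi(G)\ge h_Iv_I$ are then bounded away from zero for fixed $\delta$. The same lemma gives
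$$1-z_{I+1}\le h_{I+1}\le1.1h_I,\qquad \hat z_{I+3}-\hat z_{I+1}\ge1.7\hat h_I.$$
Thus $\hat z_I<1<\hat z_{I+3}$, and an informed seller's opening index is $I-1$, $I$ or $I+1$. In part (a), $\hat z_{I+1}\le1$, so either $I$ is an informed opening index or $I+1$ is the only one. This proves the claims about offers.

For profits, write $\Lambda_i=L_{z_i}(1)=h_iv_i+(1-z_{i+1})P_i$. We have
$$\hat\Lambda_I=\Pi(G)+o(1),\qquad \hat\Lambda_{I-1}\le\Pi(G)+o(1).$$
In particular, $\Pi(F)\ge\Pi(G)+o(1)$. If the informed index is $I+1$, then (2) gives
$$\Pi(F)=(1-\delta)(1-\hat z_{I+1})\hat v_{I+1}+\delta\hat\Lambda_I,$$
where $\hat v_{I+1}\le1$. By (8),
$$(1-z_{I+1})v_I<\Pi(G).\tag{13}$$
In every case, therefore,
$$\Pi(F)\le\Big[1+(1-\delta)\Big(\frac1{v_I}-1\Big)\Big]\Pi(G)+o(1).$$

In part (a), the bracket is at most $2-\delta\le1/\delta$. If $I$ is not an informed index, the unique informed path has $m_1=1-z_{I+1}$ and $x_2=v_I$. Then (13) gives $m_1x_2<\Pi(F)$, which proves the last claim of (a).

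In part (b), $v_N=O(a)$, so (9) gives $s_I\le8\kappa\sqrt{1-\delta}$ for small $a$. By (12), $1/v_I-1\le2.1\kappa r_I\le34\kappa^3\sqrt{1-\delta}$. The stated bounds follow. ■

### A.4 Remaining Proofs

**Proof of Corollary 1.** Proposition 1 and (1) give $m_jx_j=m_jp_j+\delta m_{j+1}x_{j+1}$. Substitute $x_j=(p_j-\delta p_{j+1})/(1-\delta)$ and the same expression for $x_{j+1}$. ■

**Proof of Corollary 2.** The staircase of $U_a$ is the reference orbit of Lemma 7, and $I\to\infty$ as $a\to0$. Hence $r_I$ and $r_{I+1}$ converge to the value of $r$ at the fixed point of $\Phi$. Since $AB=2$ at $Y^*$, this value is $\sqrt{(1-\delta)/2}\,(1+O(\sqrt{1-\delta}))$. By (6),
$$gr_Iv_I^2\le\Pi(U_a)\le gr_{I+1}v_{I+1}^2.$$
Here $g\to1$, and $v_I$ and $v_{I+1}$ are $1-O(\sqrt{1-\delta})$ by (12). ■

**Proof of Proposition 3.** Let $\bar x$ be the largest equilibrium first cutoff for $U_a$, and let $b=\max\{\bar x,1/2\}$. Fix $\theta>0$ with $\underline d<1-\theta$ and $1+\theta<\bar d$. Let $D$ be the nonnegative tent function on $[b,1]$ with slopes $\pm\theta$, and zero elsewhere. Give probability $1/2$ to each of $U_a+D$ and $U_a-D$.

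The initial belief is $U_a$, and the two distributions agree at all its cutoffs. Beliefs therefore never change, and $\Pi_n=\Pi(U_a)$.

By (2), $\Pi(U_a)\ge(1-\delta)/4$. By (3), $1-U_a(\bar x)\ge\Pi(U_a)$. So the height of $D$ is bounded below independently of small $a$. This proves (a).

By (2), $\Pi(G)$ is within $\delta$ of $\max_x x(1-G(x))$ for every $G$. For the same reason, $\bar x\to1/2$ and $\Pi(U_a)\to1/4$ as $(\delta,a)\to(0,0)$. In this limit, static revenue under $U_a-D$ is $x(1-x+\theta(x-1/2))$ for $x\in[1/2,3/4]$. This equals $1/4$ at $x=1/2$ and has derivative $\theta/2>0$ there. Hence $\Pi(U_a-D)$ has a limit above $1/4$, which proves (b). ■
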